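# When is the sample-likelihood posterior robust to the weight model? A normal–Gamma characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under informative sampling, a likelihood for an analytic parameter can be built from a parametric model for the weights of the sampled units. The resulting posterior may be inconsistent when that model is wrong. We ask which weight models prevent this, and give a necessary and sufficient condition for consistency under all small changes of the design. The condition forces the analytic model to be an exponential family, and it excludes every beta prime and log-normal weight model. In a canonical generalized linear model with a continuous covariate, it forces the sampled outcomes to be modeled as normal and the weights as Gamma. Thus no regular finite-dimensional weight model protects logistic or Poisson regression with such a covariate. Conversely, for normal linear regression with bounded covariates, a Gamma regression of the weights with a quadratic linear predictor gives a consistent posterior under every design satisfying two moment conditions. No robust weight model has fewer parameters. We also show that, with a continuous covariate, no regular weight model gives valid credible intervals under all designs.

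## 1 Introduction

A sampling design is informative when selection depends on the outcome after adjustment for covariates. One response is to weight the log-likelihood, which leads to the pseudo-posterior of Savitsky and Toth (2016). Another is to model the selection and use the likelihood of the sampled units. The second approach was developed by Pfeffermann et al. (1998), Pfeffermann and Sverchkov (1999), León-Novelo and Savitsky (2019) and Kim and Wang (2023).

Morikawa, Kim and Chang (2026), hereafter MKC, use one sample-level weight model in two ways. Their Procedure I is the ordinary posterior from the joint likelihood of outcomes and weights. Their Procedure II bootstraps an estimating equation that stays unbiased whatever the weight model. They justify Procedure I under a correct weight model, and their simulations show a large bias under an incorrect one.

It is natural to ask whether this bias belongs to the procedure or to the particular weight model. Some likelihoods are consistent even when wrong, the normal likelihood for a mean being the familiar case. Is there a weight model that makes Procedure I consistent whether or not it is correct?

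We answer this question with three results.

1. A robust weight model can exist only if the analytic model is an exponential family (Theorem 1 and Corollary 2). The conclusion resembles the Pitman–Koopman–Darmois theorem, with robustness in the role of sufficiency.
2. In a canonical generalized linear model with a continuous covariate, robustness forces a normal sample-level law for the outcome and a Gamma law for the weight (Theorem 2). The theorem assumes no form for the weight model and places no bound on its finite dimension.
3. For normal regression, a Gamma model is indeed robust, including far from the model (Theorem 3). With one covariate, it is the weight model of MKC's data analysis with the terms $x^2$, $xy$ and $y^2$ added. Its dimension is the smallest possible (Corollary 4).

The closest precedent in form is the theorem of Gourieroux et al. (1984), which characterizes the likelihoods that estimate a conditional mean consistently under misspecification. Firth and Bennett (1998) study working models that give design-consistent predictions of population totals. Battey and Reid (2024) give sufficient orthogonality conditions for consistency under a misspecified nuisance model.

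At a single parameter value, the link between efficiency gain and local bias is well understood; see Lumley (2017). Theorem 1 is a version of that link, based on the efficient score of Morikawa, Terada and Kim (2025). The new step is to require the same weight model to satisfy the condition at every value of the analytic parameter, and to solve the resulting functional equations. We know of no earlier result that identifies the analytic models or weight distributions for which this is possible.

Section 2 gives the setup and Section 3 the criterion. Section 4 treats regression, Section 5 constructs the robust models, and Section 6 concludes. Proofs are in the Appendix.

## 2 Basic Setup

Write $Z=(X,Y)$, and let $W>0$ be the design weight. In the population, $Y$ given $X=x$ has density $f(y\mid x;\theta)$ with respect to a $\sigma$-finite measure $\lambda$, where $\theta\in\mathbb R^p$. Its score is $S=\partial_\theta\log f$, and $E_\theta(\cdot\mid x)$ denotes expectation under it.

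Under Poisson sampling with inclusion probability $1/W$, the $n$ sampled units are independent draws from the population law reweighted by $1/w$. We identify a design with this sample law. A law $P$ of $(Z,W)$ is a *design for $\theta$* if $E_PW<\infty$ and

$$
E_P\{Wh(Z)\mid X\}=E_P(W\mid X)\,E_\theta\{h(Z)\mid X\}\qquad\text{for all }h\ge0. \tag{2.1}
$$

If $W\ge1$, such a law arises by Poisson sampling from the population law proportional to $w\,dP$. We also allow $W<1$, as Gamma and log-normal weight models do. In that case $P$ is the law of a draw with probability proportional to the size measure $1/W$.

A *weight model* is a family of conditional densities $f_s(w\mid z;\eta)$, $\eta\in\mathbb R^k$. Its dominating measure $\rho$ on $(0,\infty)$ is $\sigma$-finite and is not a point mass. Define

$$
\mu(z)=E_\eta(W\mid z),\qquad \tilde\pi(z)=\frac1{\mu(z)},\qquad \bar\pi(z)=\frac{\mu(z)}{E_\eta(W^2\mid z)},
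$$

with $\bar\pi=0$ when the second moment is infinite. These are the two factors of MKC, and $\bar\pi\le\tilde\pi$. With $\vartheta=(\theta,\eta)$, Procedure I is the posterior based on

$$
p_\vartheta(y,w\mid x)=\frac{\tilde\pi(z;\eta)f(y\mid x;\theta)}{D(x;\vartheta)}\,f_s(w\mid z;\eta),\qquad D=\int\tilde\pi f\,d\lambda . \tag{2.2}
$$

Fix a law $G$ for the sampled covariates. Let $P_\vartheta$ be the resulting joint law, $E_\vartheta$ its expectation, and $\ell=\log p_\vartheta$. Dots denote derivatives in $\vartheta$. We call the model *regular* under the following conditions.

- **(R1)** The parameter ranges over a bounded open box, on whose closure the prior has a continuous positive density. Distinct points of the closure give distinct laws, and $E_\vartheta W<\infty$.
- **(R2)** The functions $f,f_s,\mu,D$ are positive, finite and twice continuously differentiable in the parameters near the closed box. The integrals $\int f_s\,d\rho$, $\int wf_s\,d\rho$ and $D$ may be differentiated once under the integral sign.
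- **(R3)** For each $\vartheta$, $E_\vartheta\sup_{\vartheta'}\{\|\dot\ell(\vartheta')\|^2+\|\ddot\ell(\vartheta')\|\}<\infty$. The information $J=E_\vartheta\dot\ell\dot\ell^\top=-E_\vartheta\ddot\ell$ is continuous and positive definite.

The box may be arbitrarily small. All the $P_\vartheta$ have the same null sets, and identities between functions are understood almost everywhere. Write $\Omega=[J^{-1}]_{\theta\theta}$ for the model-based variance.

To change the design without changing the population, let $\mathcal G_\vartheta$ be the set of bounded functions $g(z,w)$ with $E_\vartheta(Wg\mid Z)=0$. For small $|\epsilon|$, put

$$
dP_{\vartheta,\epsilon g}\propto(1+\epsilon g)\,dP_\vartheta . \tag{2.3}
$$

This is a design for $\theta$, with the same population law of $(X,Y)$ as $P_\vartheta$.

We say that $a^\top\theta$ is *robust at $\vartheta$* if, for every $g\in\mathcal G_\vartheta$, its posterior is consistent under (2.3) for all sufficiently small $|\epsilon|$. The model is *locally robust* if this holds for every $a$ and every $\vartheta$ in the open box. This asks much less than consistency under all designs.

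## 3 A criterion for robustness

Let $U=\partial_\eta\log f_s(w\mid z;\eta)$, and let $\mathcal U_\eta$ be the linear span of its $k$ components. This space does not depend on $\theta$.

**Theorem 1 (Criterion for local robustness).** *A regular model is locally robust if and only if the following holds at every $\vartheta$. There is a function $m(x)\in\mathbb R^p$ such that $r=S-m$ vanishes on $\{\bar\pi=0\}$, satisfies $E_\theta(\bar\pi r\mid x)=0$, and*

$$
\{w-\mu(z)\}\,\bar\pi(z)\,r_j(z)\in\mathcal U_\eta,\qquad j=1,\dots,p. \tag{3.1}
$$

*In that case:*

*(a) the efficient score of the parametric model is*

$$
\dot\ell_\theta-J_{\theta\eta}J_{\eta\eta}^{-1}\dot\ell_\eta=w\,\bar\pi\,r; \tag{3.2}
$$

*(b) for each $\eta$, the space $\mathcal R_\eta$ spanned by the functions $r_j(\cdot\,;\theta,\eta)$, over all $j$ and all $\theta$, has dimension at most $k$.*

*If the condition fails at $\vartheta$, then for some $g\in\mathcal G_\vartheta$ the posterior under (2.3) concentrates at $\theta+\epsilon b+o(\epsilon)$ with $b\neq0$.*

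The proof is in Appendix A.2. When $\bar\pi>0$, the function $\bar\pi r$ is MKC's orthogonalized score at the efficient factor. By (3.2), $\Omega^{-1}=E_\vartheta(W\bar\pi rr^\top)$, which is the semiparametric information. A robust Procedure I therefore has no efficiency advantage over the efficient version of Procedure II.

**Corollary 1 (Beta prime and log-normal weights).** *Suppose that, in a regular model, $W-1$ is conditionally beta prime or $W$ is conditionally log-normal. Then no $a^\top\theta$ with $a\ne0$ is robust at any $\vartheta$.*

These are the default model of MKC and the model of León-Novelo and Savitsky (2019). Enlarging the regressions for their mean and dispersion does not help.

Part (b) of the theorem also restricts the analytic model.

**Corollary 2 (Exponential families are necessary).** *If a regular model with $k$ weight parameters is locally robust, then for any fixed $\theta^\circ$ in the box,*

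$$
f(y\mid x;\theta)=f(y\mid x;\theta^\circ)\exp\{c(\theta)^\top T(x,y)-\kappa_x(\theta)\}
$$

*for some functions $c$ and $\kappa_x$ and a statistic $T$ of dimension at most $k$.*

For example, no regular weight model protects a Student $t$ location model.

## 4 Regression with a continuous covariate

Consider a generalized linear model with canonical link,

$$
f(y\mid x;\theta)=c(y,\phi)\exp\bigl[\{y\,x^\top\beta-\kappa(x^\top\beta)\}/\phi\bigr],\qquad x=(1,x_2,\dots,x_d)^\top . \tag{4.1}
$$

The outcome is real and nondegenerate, and $\theta$ is either $\beta$ or $(\beta,\phi)$. Such a model passes the test of Corollary 2. However, the centering $m(x)$ must also stay in a finite-dimensional space as $\theta$ varies, and this is much more restrictive.

**Theorem 2 (Normal–Gamma characterization).** *Let the analytic model be (4.1), and let $G$ have no atoms. If the model (2.2) is regular and locally robust, then for every $\vartheta$:*

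*(a) under $P_\vartheta$, the law of $Y$ given $X$ is normal, so that $\lambda$ is equivalent to Lebesgue measure on the whole line;*

*(b) under $P_\vartheta$, the law of $W$ given $(X,Y)$ is Gamma, with a shape that does not depend on $Y$.*

*In particular, no regular weight model is locally robust for logistic, Poisson, gamma or inverse Gaussian regression with canonical link. No regular weight model supported on $[1,\infty)$ is locally robust for any model (4.1).*

The proof is in Appendix A.3. One continuous covariate is enough for $G$ to have no atoms. The theorem applies to every sub-box, so in the excluded cases robustness fails on a dense set of parameter values.

Normality follows by combining a lemma on ridge functions with Marcinkiewicz's theorem, as in the classical proof of the Darmois–Skitovich theorem (Kagan et al., 1973). For the Gamma law, condition (3.1) implies that the weight model contains exponential tilts in $w$ of each of its members. Normality must survive these tilts, which forces the coefficient of variation of the weight to be constant along them.

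One might hope to escape the theorem by changing the link. One might also ask only for the slopes, which in logistic regression are unaffected by case–control sampling. The next result addresses both possibilities.

**Proposition 1 (Other links and single coefficients).** *Let the model (2.2) be regular.*

*(a) Suppose $Y$ is integer-valued and $G$ has no atoms. Replace $x^\top\beta$ in (4.1) by $\omega(x^\top\beta)$, where $\omega$ is infinitely differentiable and $\omega'$ never vanishes. Then the model is not locally robust.*

*(b) In logistic regression with $d\ge2$, suppose $(X_2,\dots,X_d)$ has a Lebesgue density. Then, for each $a\ne0$, the parameter $a^\top\beta$ fails to be robust on a dense set of $\vartheta$.*

Part (a) covers probit and complementary log–log regression. Theorem 2 also settles the question of coverage.

**Corollary 3 (No weight model guarantees coverage).** *Let the analytic model be (4.1), let $G$ have no atoms, and let (2.2) be regular. There are $\vartheta$, $g\in\mathcal G_\vartheta$ and a coordinate of $\theta$ whose equal-tailed credible interval has limiting coverage below its nominal level under (2.3), for all small $\epsilon>0$. If the model is locally robust, this occurs at every $\vartheta$ and for every coordinate.*

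Thus no choice of regular parametric weight model can replace the variance calibration that Procedure II supplies.

## 5 A robust Gamma weight model

Let $W$ given $z$ be Gamma with fixed shape $\nu$ and mean $\mu$. Let $\log\mu$ range over a finite-dimensional linear space $\mathcal S$, possibly with an offset. Then

$$
\bar\pi=\frac{\nu}{\nu+1}\tilde\pi,\qquad \mathcal U_\eta=\{(w-\mu)\tilde\pi\varphi:\varphi\in\mathcal S\}.
$$

Condition (3.1) therefore reduces to

$$
r_j(\cdot\,;\vartheta)\in\mathcal S\qquad\text{for all }j\text{ and }\vartheta. \tag{5.1}
$$

For full exponential families this yields a global result. Suppose

$$
f(y\mid x;\theta)=\exp\{\theta^\top T(x,y)-\kappa_x(\theta)\}, \tag{5.2}
$$

and assume the following.

- **(E1)** The natural parameter space $\Theta$ is open and does not depend on $x$. For each $\theta\in\Theta$, $\kappa_x(\theta)$ is bounded in $x$.
- **(E2)** For $v\ne0$, $v^\top T$ is not almost everywhere a function of $x$ alone.
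- **(E3)** A finite-dimensional space $\mathcal A$ of bounded functions contains $x\mapsto\partial_j\kappa_x(\theta)$ for all $j$ and $\theta$.

Take the Gamma weight model with

$$
\log\mu(z)=\gamma^\top T(z)+a(x),\qquad a\in\mathcal A . \tag{5.3}
$$

With $\xi=\theta-\gamma$, the likelihood (2.2) factors as $f(y\mid x;\xi)\,f_s(w\mid z;\gamma,a)$. Its parameter space is given by $\theta\in\Theta$ and $\xi\in\Theta$.

**Theorem 3 (Consistency under arbitrary designs).** *Assume (E1)–(E3). Let $P$ be any design for $\theta_0\in\Theta$ such that $E_P\|T\|<\infty$ and the covariate law has the same null sets as $G$.*

*(a) The expected unweighted log-likelihood has a unique maximizer $\xi^*$, the expected Gamma log-likelihood has a unique maximizer $(\gamma^*,a^*)$, and*

$$
\theta_0=\xi^*+\gamma^* . \tag{5.4}
$$

*(b) For any proper prior with positive density, the Procedure I posterior of $\theta$ concentrates at $\theta_0$ almost surely.*

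*(c) Whenever the maximum likelihood estimator of Procedure I exists, it solves exactly the Procedure II equation with factor $\tilde\pi(\cdot\,;\hat\eta)$.*

The proof is in Appendix A.5. Identity (5.4) says that a Gamma regression of the weights on the sufficient statistic estimates the selection bias of the unweighted estimator, with the sign reversed. It does so even when the regression is wrong.

For a correctly specified exponential selection model, this shift of the natural parameter is due to Pfeffermann et al. (1998). The argument under misspecification is related to the added-regressor device of Scharfstein et al. (1999) and to the moment balancing of Graham et al. (2012).

For normal regression with bounded covariates, $T=(xy,y^2)$ and $\mathcal A$ can be taken to be the quadratic polynomials in the covariates. Let $b$ and $\tau^2$ be the unweighted least-squares coefficient and residual variance. Let $\gamma_{xy}\in\mathbb R^d$ and $\gamma_{yy}$ be the coefficients of $xy$ and $y^2$ in the Gamma regression. Then (5.4) reads

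$$
\sigma^{-2}=\tau^{-2}-2\gamma_{yy},\qquad \beta=\sigma^2\,(b/\tau^2+\gamma_{xy}).
$$

MKC observe that their log-linear Gamma model leaves the unweighted slope unchanged. These formulas show which omitted terms carry the correction.

**Corollary 4 (Smallest robust weight models).** *The smallest $k$ for which a regular, locally robust model exists on some box is:*

*(a) $L+d$, for logistic or Poisson regression whose covariate vector takes exactly $L$ values spanning $\mathbb R^d$;*

*(b) $(d+1)(d+2)/2$, for normal regression with unknown variance, when $G$ is atomless with bounded support and the products $x_ix_j$, $i\le j$, are linearly independent.*

*Both minima are attained by (5.3).*

**Remark 1 (Sharpness of the necessary conditions).** Without covariates, any curved exponential family lying in the interior of its natural parameter space satisfies (5.1) near $\gamma=0$, with $\mathcal S=\operatorname{span}(1,T)$. This is a converse to Corollary 2.

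In Theorem 2, it is the sample-level law that must be normal, and the population law need not be. Suppose the analytic model has Lebesgue density $\exp\{yx^\top\beta-\kappa(x^\top\beta)+b(y)\}$ on the line. Take $\log\mu=b(y)+y^2/2+yx^\top\gamma+a(x)$ with $a$ quadratic. Then $r=x\{y-x^\top(\beta-\gamma)\}$, so (5.1) holds.

**Remark 2 (Rates).** Theorem 3 asserts consistency only. A finite sandwich variance requires $E_P(W^2\tilde\pi^2\|r\|^2)<\infty$ at the limiting fit. For normal regression with weights bounded away from zero and infinity, (2.1) shows that this means $\theta_0-2\gamma^*\in\Theta$, that is, $\tau^2<2\sigma^2$.

## 6 Concluding remarks

Whether Procedure I can be made robust depends mainly on the analytic model. With a continuous covariate, normal regression can be protected by a quadratic Gamma regression, while logistic and Poisson regression cannot be protected by any regular parametric weight model. In none of these cases can the weight model alone guarantee coverage.

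The negative results use the product form (2.2), in which the weight law has its own finite-dimensional parameter and the prior has a joint density. They do not cover nonparametric weight models or models that tie the weight law to $\theta$. We have also assumed independent sampled units, and we have not studied the finite-sample behavior of (5.3).

## Appendix A Proofs

### A.1 Preliminary results

We use the standard asymptotics of misspecified parametric models (White, 1982; Kleijn and van der Vaart, 2012) in the following form. Assume (R1)–(R3), and let the envelope in (R3) be $P$-integrable. Suppose the expected log-likelihood has a unique maximizer $\vartheta^*$ on the closed box, which is interior, and that $A=-E_P\ddot\ell(\vartheta^*)$ is positive definite. Put $V=E_P\dot\ell\dot\ell^\top(\vartheta^*)$. Then

$$
\sqrt n(\hat\vartheta-\vartheta^*)\rightsquigarrow N(0,A^{-1}VA^{-1}),\qquad 
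\bigl\|\Pi(\cdot\mid\text{data})-N(\hat\vartheta,A^{-1}/n)\bigr\|_{TV}\to_P0 . \tag{A.1}
$$

Under (2.3), the expected log-likelihood ratio is proportional to $L_0+\epsilon L_1$, where

$$
L_0(\vartheta')=E_\vartheta\log(p_{\vartheta'}/p_\vartheta),\qquad L_1(\vartheta')=E_\vartheta\{g\log(p_{\vartheta'}/p_\vartheta)\}.
$$

Both functions are twice continuously differentiable on the closed box, and $L_0$ has a unique, nondegenerate maximum at $\vartheta$. For small $|\epsilon|$, the maximizer $\vartheta_\epsilon$ is therefore unique and is the only stationary point in a fixed neighborhood of $\vartheta$. Thus (A.1) applies, and the implicit function theorem gives

$$
\vartheta_\epsilon=\vartheta+\epsilon J^{-1}E_\vartheta(g\dot\ell)+o(\epsilon). \tag{A.2}
$$

The scores of (2.2) are

$$
\dot\ell_\theta=S-\partial_\theta\log D,\qquad \dot\ell_\eta=U-\partial_\eta\log\mu-\partial_\eta\log D . \tag{A.3}
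$$

By (R2), $E_\vartheta(U\mid z)=0$, $E_\vartheta(WU\mid z)=\partial_\eta\mu$ and $E_\vartheta(\dot\ell\mid x)=0$. Hence

$$
E_\vartheta(W\dot\ell_\theta\mid z)=\mu(S-\partial_\theta\log D),\qquad E_\vartheta(W\dot\ell_\eta\mid z)=-\mu\,\partial_\eta\log D . \tag{A.4}
$$

**Lemma A.1.** *Let $a\ne0$ and $v=\Omega a$. Suppose the first-order term for $a^\top\theta$ in (A.2) vanishes for all $g\in\mathcal G_\vartheta$, as it does when $a^\top\theta$ is robust at $\vartheta$. Then there is a function $r=v^\top S-m(x)$ that vanishes on $\{\bar\pi=0\}$ and satisfies $E_\theta(\bar\pi r\mid x)=0$, such that $(w-\mu)\bar\pi r$ is a nonzero element of $\mathcal U_\eta$.*

*Proof.* Write $J^{-1}(a^\top,0)^\top=(v^\top,c^\top)^\top$ and $u=v^\top\dot\ell_\theta+c^\top\dot\ell_\eta$. Then $E_\vartheta u^2=a^\top\Omega a>0$, and $E_\vartheta(ug)=0$ for all $g\in\mathcal G_\vartheta$.

For any bounded $\varphi(z,w)$, the function $g=\varphi-\tilde\pi E_\vartheta(W\varphi\mid Z)$ is bounded and belongs to $\mathcal G_\vartheta$. It follows that

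$$
E_\vartheta(u\varphi)=E_\vartheta\{\varphi\,W\tilde\pi\,E_\vartheta(u\mid Z)\}.
$$

Since $\varphi$ is arbitrary, $u=wh(z)$ for some nonzero $h$. Subtracting conditional means given $z$ and using (A.3) gives $c^\top U=(w-\mu)h$.

By (A.4), $Wu=W^2h$ is conditionally integrable given $z$. Its conditional mean is $\mu r$, where $r=v^\top S-m(x)$ for some $m$. If $E_\eta(W^2\mid z)$ is finite, this gives $h=\bar\pi r$. If it is infinite, integrability forces $h=0$, and then $r=0$. Finally, $0=E_\vartheta(u\mid x)=E_\theta(h\mid x)/D$. ∎

The next lemma uses a classical device for sums of ridge functions; see Diaconis and Shahshahani (1984).

**Lemma A.2.** *Let $\mathcal B\subset\mathbb R^d$ be open and convex, and let $x_1=1$. For each $x$, let $F_x$ be infinitely differentiable on the interval $x^\top\mathcal B$. Suppose the functions $x\mapsto F_x(x^\top\beta)$, $\beta\in\mathcal B$, span a space of dimension $s<\infty$ modulo $G$-null sets. Then, outside a $G$-null set, there are at most $s$ points $x$ for which $F_x$ is not a polynomial.*

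*Proof.* Choose $\beta_1,\dots,\beta_s$ that give a basis. The expansions in this basis, for all $\beta$ in a countable dense set, hold simultaneously outside one null set. Take distinct points $x^{(0)},\dots,x^{(s)}$ outside it. Their $s+1$ vectors of basis values lie in $\mathbb R^s$ and are linearly dependent. Hence, for some $c\ne0$,

$$
\sum_{i=0}^s c_iF_{x^{(i)}}(x^{(i)\top}\beta)=0
$$

on the dense set, and by continuity on $\mathcal B$.

Fix $i$ with $c_i\neq0$. Distinct vectors with first coordinate one are not proportional. For each $j\ne i$, we can therefore differentiate in a direction orthogonal to $x^{(j)}$ but not to $x^{(i)}$. These $s$ differentiations remove all other terms, so the $s$th derivative of $F_{x^{(i)}}$ vanishes. Thus any $s+1$ such points include one at which $F_x$ is a polynomial. ∎

We will also use the fact that a finite-dimensional space of measurable functions is closed under almost-everywhere convergence.

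### A.2 Proof of Theorem 1 and Corollaries 1 and 2

*Step 1: necessity.* Apply Lemma A.1 with $a=\Omega^{-1}e_j$, so that $v=e_j$, for each $j$. This gives the condition. The contrapositive, together with (A.2), gives the last assertion of the theorem.

*Step 2: the efficient score.* Assume the condition. Put $h_j=\bar\pi r_j$, and choose $c_j$ with $c_j^\top U=(w-\mu)h_j$. Multiplying by $w$ and taking expectations given $z$ yields

$$
c_j^\top\partial_\eta\log\mu=r_j-\mu h_j .
$$

This also holds on $\{\bar\pi=0\}$, where both sides vanish. By (A.3), $\dot\ell_{\theta_j}+c_j^\top\dot\ell_\eta-wh_j$ is then a function of $x$ alone. Its conditional mean given $x$ is zero, so it vanishes.

By (A.4) and the centering of $h_j$,

$$
E_\vartheta(Wh_j\dot\ell_\eta)=-E_\vartheta(\mu h_j\,\partial_\eta\log D)=0 .
$$

Thus $c_j=-J_{\eta\eta}^{-1}J_{\eta\theta_j}$, which proves (3.2). In particular, $c_j$ is continuous in $\vartheta$.

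*Step 3: sufficiency.* Let $E_\epsilon$ denote expectation under (2.3). By the implicit function theorem there are $\eta'_\epsilon\to\eta$ with $E_\epsilon\dot\ell_\eta(\theta,\eta'_\epsilon)=0$. The law (2.3) is a design for $\theta$. Hence, by (2.1), the right side of (3.2) at $(\theta,\eta'_\epsilon)$ has mean zero under it.

It follows that $E_\epsilon\dot\ell(\theta,\eta'_\epsilon)=0$. By local uniqueness of the stationary point, $\vartheta_\epsilon=(\theta,\eta'_\epsilon)$. Consistency now follows from (A.1).

*Step 4: the dimension bound.* Fix $\eta$. The linear map $r\mapsto(w-\mu)\bar\pi r$ does not involve $\theta$ and sends $\mathcal R_\eta$ into $\mathcal U_\eta$. It is injective, because members of $\mathcal R_\eta$ vanish on $\{\bar\pi=0\}$ and $\rho$ is not a point mass. ∎

*Proof of Corollary 1.* For fixed $z$, a beta prime score is a linear combination of $1$, $\log w$ and $\log(w-1)$. A log-normal score is a combination of $1$, $\log w$ and $(\log w)^2$. Neither can be a nonzero multiple of $w-\mu$, as Lemma A.1 requires. ∎

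*Proof of Corollary 2.* Fix $\eta$, and let the components of $T$ be a basis of $\mathcal R_\eta$. Write $\Delta\varphi(x,y,y')=\varphi(x,y)-\varphi(x,y')$. For all $\theta$ and $j$, the function $\Delta S_j=\Delta r_j$ lies in the span of the components of $\Delta T$.

Integrate the score along the segment from $\theta^\circ$ to $\theta$. This exhibits $\Delta\log\{f(\cdot\,;\theta)/f(\cdot\,;\theta^\circ)\}$ as a pointwise limit of Riemann sums in that span. It therefore equals $c(\theta)^\top\Delta T$ for some $c(\theta)$, which is the assertion. ∎

### A.3 Proof of Theorem 2

Hold $\phi$ at an arbitrary value, absorb $c(y,\phi)$ into $\lambda$, and rescale $\beta$ so that the natural parameter is $x^\top\beta$. Let $\mathcal B$ be the range of $\beta$.

*Step 1: the form of $r$.* Fix $\eta$. The intercept component of $r$ has the form $r_1=y-\bar m(x)$. By Theorem 1, $\bar\pi>0$ wherever $y\ne\bar m(x)$, and $E_\theta(\bar\pi r_1\mid x)=0$. Since $\lambda$ is not a point mass, the measure $\Lambda_x(dy)=\bar\pi(x,y)\lambda(dy)$ has mass on both sides of $\bar m(x)$ for almost every $x$.

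The Laplace transform of $\Lambda_x$ is finite on $x^\top\mathcal B$, because $\bar\pi\le\tilde\pi$ and $D<\infty$. Define

$$
M_x(u)=\frac{d}{du}\log\int e^{uy}\Lambda_x(dy).
$$

This function is analytic and strictly increasing, and the centering gives $\bar m(x)=M_x(x^\top\beta)$. Two different intercepts give different values of $\bar m(x)$, so $\bar\pi>0$ almost everywhere. Consequently

$$
r_j=x_j\{y-M_x(x^\top\beta)\},\qquad j=1,\dots,d. \tag{A.5}
$$

This step has not used the assumption that $G$ is atomless.

*Step 2: $\Lambda_x$ is Gaussian.* Fix $\beta^\circ\in\mathcal B$. The functions $M_x(x^\top\beta)-M_x(x^\top\beta^\circ)$ belong to the finite-dimensional space $\mathcal R_\eta$. Since $G$ has no atoms, Lemma A.2 shows that $M_x$ is a polynomial for almost every $x$.

Consider the probability measure proportional to $e^{yx^\top\beta^\circ}\Lambda_x(dy)$. Near zero, its moment generating function is the exponential of a polynomial. By analytic continuation in a vertical strip, so is its characteristic function. The theorem of Marcinkiewicz (1939) states that the polynomial in such a characteristic function has degree at most two. The measure is therefore normal, and it is nondegenerate by Step 1. Since $\bar\pi>0$, the measure $\lambda$ is equivalent to Lebesgue measure on $\mathbb R$.

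Let $\mathcal Q_j$ be the class of functions of $(x,y)$ that, for almost every $x$, are polynomials in $y$ of degree at most $j$. It is linear and closed under almost-everywhere limits. We have shown that

$$
\log\bar\pi(\cdot\,;\eta')-\log\bar\pi(\cdot\,;\eta)\in\mathcal Q_2\qquad\text{for all }\eta,\eta'. \tag{A.6}
$$

*Step 3: the weight model contains exponential tilts.* Fix $\theta$ and $\eta$, and let $c_1$ be the continuous vector field of Appendix A.2. By Peano's theorem there is a continuously differentiable curve $\eta_t$, defined for small $|t|$, with $\eta_0=\eta$ and $d\eta_t/dt=c_1(\theta,\eta_t)$. Following a least favorable direction by a differential equation is an idea used by van der Laan and Gruber (2016). Here $\theta$ is held fixed along the curve.

For each $t$, condition (3.1) shows that $\partial_t\log f_s(w\mid z;\eta_t)$ is almost everywhere affine in $w$. Apply this at rational $t$ and use continuity in $t$. For almost every $z$, the derivative is then affine for all $t$ on a single set of $w$ of full measure, and its slope is continuous in $t$. Integration gives

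$$
f_s(w\mid z;\eta_t)=f_s(w\mid z;\eta)\,e^{wH_t(z)-C_t(z)},\qquad H_0=0,\quad \partial_tH_t\big|_{t=0}=\bar\pi r_1 .
$$

Define $K_{z,\eta}(u)=\log\int we^{uw}f_s(w\mid z;\eta)\,\rho(dw)$. Then

$$
K_{z,\eta_t}(u)=K_{z,\eta}\{u+H_t(z)\}-C_t(z). \tag{A.7}
$$

The left side is finite at $u=0$. Also $\bar\pi r_1\ne0$ almost everywhere, because $\lambda$ has no atoms. Hence $H_t(z)$ takes both signs, and $K=K_{z,\eta}$ is finite and analytic near zero. For every $\eta$ and almost every $z$, we thus have $\bar\pi=1/K'(0)$ and may define

$$
\chi=\frac{K''(0)}{K'(0)^2}>0,\qquad \zeta=\Bigl(\frac{K''}{K'^2}\Bigr)'(0).
$$

By (A.7),

$$
\partial_t\log\bar\pi(z;\eta_t)\big|_{t=0}=-\chi r_1,\qquad 
\partial_t\chi(z;\eta_t)\big|_{t=0}=\zeta\bar\pi r_1 . \tag{A.8}
$$

*Step 4: $\chi$ is free of $y$, and $\zeta=0$.* Taking difference quotients in (A.6) and using (A.8) gives $\chi r_1\in\mathcal Q_2$. Apply this at two values of $\theta$ that differ only in the intercept. The two versions of $r_1$ are $y-\bar m_1(x)$ and $y-\bar m_2(x)$, with $\bar m_1(x)\ne\bar m_2(x)$.

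It follows that both $\chi$ and $y\chi$ belong to $\mathcal Q_2$, so $\chi\in\mathcal Q_1$. An affine function that is positive almost everywhere on the line is constant. Thus $\chi\in\mathcal Q_0$ for every $\eta$.

Difference quotients of $\chi$ now give $\zeta\bar\pi r_1\in\mathcal Q_0$. The same two intercepts show that $\zeta\bar\pi$ and $y\zeta\bar\pi$ both belong to $\mathcal Q_0$. Hence $\zeta=0$ almost everywhere, for every $\eta$.

*Step 5: the Gamma law.* Apply Step 4 at $\eta_{t_i}$ for a sequence $t_i\downarrow0$. By (A.7), for almost every $z$, the analytic function $(K''/K'^2)'$ vanishes at $H_{t_i}(z)$ for all large $i$. These points are nonzero and tend to zero. Therefore $K''=\chi K'^2$ near zero, and

$$
K(u)-K(0)=-\chi^{-1}\log(1-\chi u/\bar\pi).
$$

So the law proportional to $wf_s(w\mid z;\eta)\rho(dw)$ is Gamma with shape $1/\chi$. Dividing by $w$ shows that the weight model is Gamma with shape $\nu=1/\chi-1$. This shape is positive because $f_s$ is integrable, and it is free of $y$ by Step 4. This proves (b).

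Finally, $\tilde\pi=\bar\pi(\nu+1)/\nu$. The sample-level law of $Y$ given $x$ is therefore proportional to $e^{yx^\top\beta}\Lambda_x(dy)$, which is normal by Step 2. This proves (a). ∎

### A.4 Proof of Proposition 1 and Corollary 3

*Proof of Proposition 1(a).* Suppose the model is locally robust. Hold $\phi$ fixed and absorb it into $\omega$. The argument of Step 1 above gives

$$
r_1=\omega'(t)\,[\,y-M_x\{\omega(t)\}\,],\qquad t=x^\top\beta,
$$

with $M_x$ strictly increasing. Evaluate this at two atoms of $\lambda$. By Theorem 1(b), each of the families $\omega'(x^\top\beta)$ and $\omega'(x^\top\beta)M_x\{\omega(x^\top\beta)\}$ spans a finite-dimensional space of functions of $x$.

By Lemma A.2, for almost every $x$, the function $\omega$ is a polynomial and $M_x\circ\omega$ is rational on $x^\top\mathcal B$. Two rational functions of one variable are algebraically dependent. Hence $\Phi\{u,M_x(u)\}=0$ on an interval, for some nonzero polynomial $\Phi$.

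Since $Y$ is integer-valued, $M_x$ extends to a meromorphic function of period $2\pi i$ on the vertical strip over that interval, and the identity extends with it. For each real $u$ in the interval, $\Phi\{\cdot,M_x(u)\}$ then has infinitely many roots and vanishes identically. As $M_x$ takes infinitely many values, $\Phi=0$, a contradiction. ∎

*Proof of Proposition 1(b).* Suppose $a^\top\beta$ is robust for some $\eta$ and all $\beta$ in an open set. Lemma A.1 gives functions $h_\beta=\bar\pi r_\beta$ lying in one space of dimension at most $k$. With $v=\Omega a\ne0$, they satisfy

$$
r_\beta(x,1)-r_\beta(x,0)=v^\top x,\qquad h_\beta(x,0)+e^{x^\top\beta}h_\beta(x,1)=0 .
$$

For almost every $x$ we have $v^\top x\neq0$. Then one value of $r_\beta(x,\cdot)$ is nonzero, and $\bar\pi$ is positive there. By the second identity, both values of $h_\beta(x,\cdot)$ are nonzero.

Thus $e^{x^\top\beta}=-h_\beta(x,0)/h_\beta(x,1)$ is a ratio of linear forms in $2k$ fixed functions of $x$. Any $2k+1$ rational functions of $2k$ variables are algebraically dependent. For any $\beta^{(0)},\dots,\beta^{(2k)}$ in the open set, there is therefore a nonzero polynomial $\Phi$ with

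$$
\Phi\bigl(e^{x^\top\beta^{(0)}},\dots,e^{x^\top\beta^{(2k)}}\bigr)=0\qquad G\text{-almost everywhere.}
$$

By analyticity this holds for all $(x_2,\dots,x_d)$. Choose the second coordinates of the $\beta^{(l)}$ to be linearly independent over $\mathbb Q$. Distinct monomials then give distinct exponential functions of $x_2$, which are linearly independent. This is a contradiction. ∎

*Proof of Corollary 3.* If the model is not locally robust, the last assertion of Theorem 1 gives a coordinate whose coverage tends to zero.

Otherwise, fix any $\vartheta$. By Theorem 2, $W/\mu(Z)$ has, given $Z$, a Gamma density $q_x$ that depends only on $x$. Choose a bounded function $g_0$, supported on $[1,2]$, that is orthogonal in $L_2[1,2]$ to $1$, $v$ and $\log v$ and has $\int v^2g_0(v)\,dv>0$. Put

$$
g(z,w)=\frac{g_0(w/\mu)}{q_x(w/\mu)}\,\min_{1\le v\le2}q_x(v).
$$

Then $g$ is bounded. Given $Z$, it is orthogonal to $1$, $W$ and $\log W$, and $E_\vartheta(gW^2\mid Z)>0$. In particular $g\in\mathcal G_\vartheta$.

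Every member of the weight model is Gamma, so each log-likelihood ratio is, given $z$, a combination of $1$, $w$ and $\log w$. Hence $L_1=0$, which gives $\vartheta_\epsilon=\vartheta$ and $A=J$. By (A.1), the limiting posterior variance of $\sqrt n\,\theta$ is $\Omega$. By (3.2), the limiting sampling variance of $\sqrt n\,\hat\theta$ is

$$
\Omega+\epsilon\,\Omega\,E_\vartheta\bigl\{E_\vartheta(gW^2\mid Z)\,\bar\pi^2rr^\top\bigr\}\,\Omega .
$$

The added matrix is positive definite for $\epsilon>0$, so every coordinate interval undercovers. ∎

### A.5 Proof of Theorem 3 and Corollary 4

Let $\mathcal S=\{\gamma^\top T+a:\gamma\in\mathbb R^p,\ a\in\mathcal A\}$. By (E2), an element $\varphi\in\mathcal S$ determines $(\gamma,a)$. After dropping terms free of the parameters, the negative expected log-likelihood is $C_1(\xi)+\nu C_2(\varphi)$, where

$$
C_1(\xi)=E_P\{\kappa_X(\xi)-\xi^\top T\},\qquad C_2(\varphi)=E_P(We^{-\varphi}+\varphi).
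$$

*Step 1: existence of the minimizers.* By (2.1), the law of $Y$ given $X$ under $P$ is equivalent to $\lambda$. Both criteria are strictly convex on their domains, and lower semicontinuous by Fatou's lemma.

The domain of $C_1$ is $\Theta$. For $C_2$, (2.1) gives

$$
E_P(We^{-\varphi})=E_P\bigl[E_P(W\mid X)\exp\{\kappa_X(\theta_0-\gamma)-\kappa_X(\theta_0)-a(X)\}\bigr].
$$

By (E1), this is finite exactly when $\theta_0-\gamma\in\Theta$. Both domains are therefore open and nonempty.

Both criteria tend to infinity along every ray. For $C_1$, the asymptotic slope in a direction $v\neq0$ is

$$
E_P\{\operatorname*{ess\,sup}_y v^\top T(X,y)-v^\top T\},
$$

which is positive by (E2). For $\varphi\ne0$, $C_2(t\varphi)$ grows at least exponentially if $P(\varphi<0)>0$. Otherwise $E_P\varphi>0$, and it grows at least linearly. Each criterion thus has a unique minimizer, $\xi^*$ or $\varphi^*=\gamma^{*\top}T+a^*$, at which its gradient vanishes.

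*Step 2: the identity.* Put $R=T-\nabla\kappa_X(\xi^*)$. Stationarity of $C_1$ gives $E_PR=0$. By (E3), the components of $R$ lie in $\mathcal S$, so stationarity of $C_2$ gives $E_P\{(We^{-\varphi^*}-1)R\}=0$. Adding the two equations,

$$
E_P(We^{-\varphi^*}R)=0 . \tag{A.9}
$$

Let $\xi_0=\theta_0-\gamma^*$, which lies in $\Theta$ by Step 1. Using (2.1), equation (A.9) becomes

$$
E_P\bigl[\,\varrho(X)\{\nabla\kappa_X(\xi_0)-\nabla\kappa_X(\xi^*)\}\bigr]=0,
$$

where $\varrho(x)=E_P(W\mid x)\exp\{\kappa_x(\xi_0)-\kappa_x(\theta_0)-a^*(x)\}>0$.

Take the inner product with $\xi_0-\xi^*$. By convexity of $\kappa_x$, the integrand is nonnegative. By (E2), it is positive with positive probability unless $\xi_0=\xi^*$. This proves (a).

*Step 3: posterior consistency.* The average log-likelihood is concave in $(\xi,\varphi)$. By the strong law and concavity, it converges almost surely to $-C_1-\nu C_2$, uniformly on compact subsets of the open domain.

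Fix a small ball $B$ around $(\xi^*,\varphi^*)$. For some $\delta>0$, the average log-likelihood on the boundary of $B$ is eventually at least $2\delta$ below its value at the center. By concavity the same is true everywhere outside $B$. On a smaller ball $B'$, it is eventually at most $\delta$ below that value.

By (a), the center is an interior point of the parameter space, so $B'$ has prior mass $\Pi(B')>0$. The posterior mass outside $B$ is eventually at most $e^{-n\delta}/\Pi(B')$. This proves (b).

*Step 4: the estimating equation.* Because the likelihood factors, $\hat\eta$ is the maximum likelihood estimator in the weight model alone. The derivation of (A.9), applied to the empirical law, gives

$$
\sum_{i=1}^n w_i\,\tilde\pi(z_i;\hat\eta)\,\{T(z_i)-\nabla\kappa_{x_i}(\hat\theta-\hat\gamma)\}=0 .
$$

The term in braces is $S-E_\theta(\tilde\pi S\mid x)/E_\theta(\tilde\pi\mid x)$, evaluated at $(\hat\theta,\hat\eta)$. This is the Procedure II equation, which proves (c). ∎

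*Proof of Corollary 4.* We first bound $\dim\mathcal R_\eta$ from below and apply Theorem 1(b).

In case (a), $\Lambda_x$ is discrete and nondegenerate. By Marcinkiewicz's theorem, $M_x$ is not a polynomial at any of the $L$ covariate values. Lemma A.2 then shows that the differences $M_x(x^\top\beta)-M_x(x^\top\beta^\circ)$ span $L$ dimensions. The $d$ functions (A.5) are linearly independent modulo functions of $x$. Hence $k\ge L+d$.

In case (b), Step 2 of Appendix A.3 shows that $M_x$ is affine, with some slope $s(x)>0$. Differences of (A.5) put all $d(d+1)/2$ functions $s(x)x_ix_j$ in $\mathcal R_\eta$, and these are linearly independent. The $d+1$ components of $r$, including the one for the variance, are linearly independent modulo functions of $x$. Hence $k\ge(d+1)(d+2)/2$.

For attainment, use (5.3). In case (a), take $T=xy$ and let $\mathcal A$ consist of all functions of $x$. In case (b), take $T=(xy,y^2)$ and $\mathcal A=\operatorname{span}\{x_ix_j\}$. These models have the stated dimensions, and $r=T-\nabla\kappa_x(\theta-\gamma)$ satisfies (5.1).

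It remains to check regularity on a sufficiently small box. Identifiability and nonsingular information follow from the factorization and (E2). Under $P_\vartheta$, the ratio $W/\mu$ has a fixed Gamma law independent of $Z$, and $T$ has exponential moments near zero uniformly in $x$. The first and second derivatives of $\ell$ are bounded over the box by

$$
C(1+W/\mu)(1+\|T\|^2)e^{\delta\|T\|},
$$

where $\delta$ tends to zero with the diameter of the box. This gives the envelope in (R3). The remaining conditions follow from (E1) and differentiation in exponential families. ∎
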